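\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Fresh or Reused Noise?\\ Optimal Convergence Rates for Noise Stability Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise injection trains a neural network by minimizing $F(W)=\E f(W+U)$, which penalizes the trace of the Hessian of the loss $f$. The standard algorithms draw fresh perturbations $U$ at every step. If $\nabla f$ is Lipschitz, they find an $\epsilon$-stationary point of $F$ with $O(\epsilon^{-4})$ gradients. It has been asked whether they can be accelerated, and the available lower bound is vacuous when the gradients of $f$ are exact.

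We determine, up to logarithmic factors, the dimension-free cost of getting close to an $\epsilon$-stationary point with fresh noise. The answer depends on the noise distribution. For random signs, the cost is $\epsilon^{-4}$. For Gaussian noise with the same covariance, the cost is $\epsilon^{-7/2}$, and the unmodified algorithm attains it without any assumption of higher-order smoothness. Both lower bounds hold for all randomized adaptive algorithms that use fresh noise. Reusing a perturbation at two iterates lowers the cost to $O(\epsilon^{-3})$, so reuse is both necessary and sufficient for a polynomial speedup in this model. Our upper bound rests on a new property of Gaussian smoothing, proved by a PAC-Bayes argument: when applied to gradient noise, the Hessian of $F$ behaves as if it had a dimension-free Lipschitz constant.
\end{abstract}

\section{Introduction}

Adding random noise to the weights of a neural network is a classical way to steer training toward flat minima. For a loss $f:\R^d\to\R$ and a symmetric distribution $\cP$, one minimizes
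\begin{equation}\label{eq:F}
F(W):=\E_{U\sim\cP}[f(W+U)].
\end{equation}
If $\cP$ has covariance $\sigma^2 I$, then $F\approx f+\frac{\sigma^2}{2}\Tr[\nabla^2f]$. Weight-perturbed SGD (WP-SGD) estimates $\nabla F(W)$ by $\nabla f(W+U)$. The noise stability optimization (NSO) algorithm of \citet{zhang2024} averages the gradients at $W+U$ and $W-U$. Both discard $U$ once the step is taken.

Suppose that $\nabla f$ is $L$-Lipschitz, the initial gap of $F$ is at most $\Delta$, and $\E\norm{U}^2=\rho^2$. For a target gradient norm $\epsilon$, write
\begin{equation}\label{eq:params}
N:=\frac{L\Delta}{\epsilon^2},\qquad \kappa:=\frac{L\rho}{\epsilon}.
\end{equation}
Here $N$ is the cost of gradient descent without noise injection. Since $\norm{\nabla F-\nabla f}\le L\rho$, the regularizer can be felt at accuracy $\epsilon$ only if $\kappa\gtrsim1$. With exact gradients of $f$, the analysis of \citet[Section 4]{zhang2024} gives a cost of $O(N\kappa^2)$ for NSO. Their lower bound is driven by external noise in the gradient oracle, and it equals zero for exact gradients. It therefore leaves the cost of the injected noise undetermined. They ask whether acceleration, or other tools from optimization, can produce faster noise injection algorithms.

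We answer this question for all algorithms that use \emph{fresh noise}. Such an algorithm chooses a point $W$ by any rule, after which a new $U$ is drawn, and it observes $U$ and $\nabla f(W\pm U)$. The goal is to output a point close to an $\epsilon$-stationary point of $F$.

Our first result is that Gaussian noise injection converges polynomially faster than the standard analysis predicts. In every dimension, NSO and WP-SGD come within distance $\rho/\sqrt\kappa$ of an $\epsilon$-stationary point using $\widetilde O(N\kappa^{3/2})$ gradients (Theorem~\ref{thm:upper}). This distance is a vanishing fraction of the length of the injected noise. The exponent, $\epsilon^{-7/2}$, is familiar from problems with a Lipschitz Hessian. However, the Hessian of $F$ can have Lipschitz constant of order $L\sqrt d/\rho$, so the existing theory loses a factor of $d^{1/4}$ and gives no improvement for large models.

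Our second result is a matching lower bound. Every fresh-noise algorithm needs $\widetilde\Omega(N\kappa^{3/2})$ queries under Gaussian noise, even to come within the much larger distance $\sqrt{\Delta/L}$ (Theorem~\ref{thm:lower}). Momentum, adaptive step sizes and control variates thus cannot improve the exponent. For random sign noise, the same construction gives $\widetilde\Omega(N\kappa^2)$. Hence the upper bound of \citet{zhang2024}, which covers every symmetric $\cP$, is tight in that generality. Two distributions that induce the same Hessian penalty can have polynomially different optimization costs.

Finally, if one perturbation may be used at two different iterates, a known variance reduction method needs only $O(N\kappa)$ gradients (Proposition~\ref{prop:reuse}). Our lower bound shows that no fresh-noise algorithm can match this. Table~\ref{tab:main} collects the results.

\begin{table}[h]
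\centering
\caption{Number of exact gradient queries needed to come within distance $\delta$ of an $\epsilon$-stationary point of $F$, for any $\sqrt{\epsilon\rho/L}\le\delta\le\sqrt{\Delta/L}$. The quantities $N$ and $\kappa$ are defined in \eqref{eq:params}. Logarithmic factors are omitted, and the lower bounds use polynomially large $d$. Every entry except Theorem~\ref{thm:upper} also holds for $\delta=0$.}\label{tab:main}
\begin{tabular}{@{}lllc@{}}
\toprule
Noise & Upper bound & Lower bound & Rate in $\epsilon$\\
\midrule
Fresh, random signs & $N\kappa^2$ \citep{zhang2024} & $N\kappa^2$ (Theorem~\ref{thm:lower}) & $\widetilde\Theta(\epsilon^{-4})$\\
Fresh, Gaussian & $N\kappa^{3/2}$ (Theorem~\ref{thm:upper}) & $N\kappa^{3/2}$ (Theorem~\ref{thm:lower}) & $\widetilde\Theta(\epsilon^{-7/2})$\\
Reused, any $\cP$ & $N\kappa$ (via \citealp{fang2018}) & -- & $O(\epsilon^{-3})$\\
\bottomrule
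\end{tabular}
\end{table}

\paragraph{Organization:} Section~\ref{sec:approach} sets up the model and gives the upper bound. Section~\ref{sec:lower} gives the lower bounds and the comparison with reused noise. Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:conclusion} describes what remains unresolved. Appendices~\ref{app:upper} and~\ref{app:lower} contain the complete proofs.

\section{Our Approach}\label{sec:approach}

We first define the query model. We then state a regularity property of Gaussian smoothing and derive the convergence guarantee from it. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Description of the Query Model}

We call $f$ \emph{admissible} if $\nabla f$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. \emph{Gaussian noise} means $\cP=\mathcal N(0,\sigma^2I_d)$. \emph{Sign noise} means that $\cP$ is uniform on $\{-\sigma,\sigma\}^d$. In both cases $\rho=\sigma\sqrt d$. We assume throughout that $3\le\kappa\le N$, which holds for all sufficiently small $\epsilon$.

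\begin{definition}\label{def:fresh}
In each query, a \emph{fresh-noise algorithm} selects a center $W\in\R^d$ as a measurable function of its random seed and all previous answers. Then $U\sim\cP$ is drawn independently of the past, and the answer is $(U,\nabla f(W+U),\nabla f(W-U))$. At the end, the algorithm outputs an arbitrary point.
\end{definition}

\begin{definition}
A point $W$ is \emph{$(\epsilon,\delta)$-near-stationary} if there is an $x$ with $\norm{x-W}\le\delta$ and $\norm{\nabla F(x)}\le\epsilon$.
\end{definition}

NSO with $k$ perturbations per step and step size $1/L$ is the fresh-noise algorithm
\begin{equation}\label{eq:nso}
W_0=0,\qquad W_{i+1}=W_i-\frac1{2kL}\sum_{j=1}^k\Big(\nabla f\big(W_i+U_i^{(j)}\big)+\nabla f\big(W_i-U_i^{(j)}\big)\Big).
\end{equation}
WP-SGD replaces each summand by $2\nabla f(W_i+U_i^{(j)})$.

\subsection{The Hessian Along Noise Directions}

In this subsection the noise is Gaussian, and we rescale so that $L=\rho=1$. We call a random vector $\zeta\in\R^d$ \emph{$s$-diffuse} if
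\[
\E\exp\inner a\zeta\le\exp\Big(\frac{s^2\norm a^2}{2d}\Big)\quad\text{for all }a\in\R^d.
\]
Such a vector has mean zero and covariance at most $s^2I/d$, so $\E\norm\zeta^2\le s^2$. By Gaussian concentration, the gradient error in each step of \eqref{eq:nso} is $k^{-1/2}$-diffuse given the past.

A move of length $d^{-1/2}$ can change $\nabla^2F$ by a constant in operator norm. The next lemma shows that a diffuse vector hardly sees such changes, even if the move is chosen after the vector is known.

\begin{lemma}\label{lem:key}
Fix $W\in\R^d$ and $w\in[d^{-1/2},1/2]$, and let $\Lambda=C\log^{3/2}(1/w)$. For every $s$-diffuse $\zeta$, there is a random variable $X\ge0$ with $\E X^2\le1$ such that, almost surely,
\begin{equation}\label{eq:key}
\big\lVert\big(\nabla^2F(W+v)-\nabla^2F(W)\big)\zeta\big\rVert\le\Lambda s\,(\norm v+wX)\quad\text{for all }v\in\R^d.
\end{equation}
\end{lemma}

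Uniformity in $v$ is needed because the iterates depend on the noise. A union bound over a net of $v$ has an entropy cost of order $d$ and gives nothing. We instead write $\nabla^2F(W+v)$ as an average over the posterior $\mathcal N(W+v,I/d)$, whose KL divergence from the prior $\mathcal N(W,I/d)$ is only $d\norm v^2/2$. We approximate the Hessian by $1,4,16,\dots$ posterior samples and apply a PAC-Bayes inequality to the leading eigenspace at each level. There is no analogue for sign noise, where a small shift makes the two distributions mutually singular.

\subsection{Convergence Guarantee and Proof Sketch}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ with the following property. Let the noise be Gaussian, let $d\ge1$ be arbitrary, and let $f$ be admissible. Run NSO or WP-SGD with step size $1/L$ and
\[
k=\big\lceil C_1(\kappa\log\kappa)^{3/2}\big\rceil\quad\text{for}\quad T=\lceil C_1N\rceil\text{ steps}.
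\]
Let $t$ be a uniformly random integer in $[T/2,T]$. With probability at least $0.9$, the point $W_t$ is $(\epsilon,\sqrt{\epsilon\rho/L})$-near-stationary. The number of queries is
\[
O\big(N(\kappa\log\kappa)^{3/2}\big)=\widetilde O\Big(\frac{\Delta L^{5/2}\rho^{3/2}}{\epsilon^{7/2}}\Big).
\]
\end{theorem}

\paragraph{Proof Sketch:} Let $L=\rho=1$. The usual analysis charges each step an increase of $1/k$ in the objective, which forces $k\approx\epsilon^{-2}$. We show that this charge needs to be paid only once in $m\approx\epsilon^{-1/2}$ steps.

Freeze the Hessian $H$ at the start of a window of $m$ steps. Noise in the negative eigenspace of $H$ does not increase the quadratic model in expectation. Noise in the nonnegative eigenspace accumulates in a stable linear recursion $\zeta_t$. This vector is $\sqrt{m/k}$-diffuse, and its energy $\E\,\zeta_t^\top H\zeta_t$ never exceeds $1/k$. By Lemma~\ref{lem:key}, $\nabla F(x+\zeta_t)\approx\nabla F(x)+H\zeta_t$ for all relevant $x$. Thus the virtual iterate $x_t=W_t-\zeta_t$ follows gradient descent with errors that can be absorbed as long as $m^3\lesssim k$. This gives $\E\norm{\nabla F(x_t)}^2\lesssim1/(mk)\approx k^{-4/3}$ on average. See Appendix~\ref{app:upper} for the full argument.

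\section{Lower Bounds}\label{sec:lower}

We now construct the hard instance. We use units in which $\epsilon$ and $L$ are constants, so that $\rho$ is of order $\kappa$. The construction depends on $\cP$ through a convex body $\cK$ and a length $r$:
\begin{equation}\label{eq:body}
\text{Gaussian noise: }\ \cK=\{z:\norm z\le\rho\},\ \ r=\sqrt\rho;\qquad
\text{sign noise: }\ \cK=[-\sigma,\sigma]^d,\ \ r=r_0.
\end{equation}
Here $r_0$ is a large absolute constant. In both cases, $z+U$ typically lies within a constant distance of $\cK$ precisely when $\norm z=O(r)$. Thus a smooth function of the perturbed point can test the location of the center to accuracy $r$.

Let $\theta$ be a smooth nondecreasing function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a vector $z$ of any dimension, let $\chi(z)=1-\theta(\norm z)$, with $\chi=1$ on the empty vector. Let $v_1,\dots,v_M$ be orthonormal, and write $a_t=a_t(x)=\inner{v_t}x$. Define
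\begin{align*}
\phi(a)&=6\int_0^a\theta(|u|)\,du, & \psi(a)&=6a-\phi(a),\\
\gamma_t(x)&=\big(1-\theta(a_t/r)\big)\,\chi\Big(\big(2-2\theta(a_s/r-2)\big)_{s<t}\Big), & y(x)&=x-\sum_ta_t\,\theta(2a_t)\,v_t,\\
\Phi(x)&=\sum_t\phi(a_t),\qquad\Psi(x)=\sum_t\gamma_t(x)\psi(a_t), & \Gamma(x)&=1-\theta\big(\dist(y(x),\cK)/A_2\big).
\end{align*}
The constant $A_2$ and a large radius $R$ are specified in Appendix~\ref{app:lower}. We set
\begin{equation}\label{eq:h}
h(x)=\frac{\norm x^2}{2r}-\chi(x/R)\big(\Phi(x)+\Gamma(x)\Psi(x)\big).
\end{equation}
Along each $v_t$, the function $h$ has a slope of length about $6r$, interrupted by a short flat spot at $a_t=0$ that hides $v_t$. The factor $\gamma_t$ selects the first unfinished direction. When the gate $\Gamma$ is open, $\psi$ fills in the flat spot of that direction.

The hard loss is a rescaling of $h+Z$, where the frame $(v_t)$ is uniformly random and $Z$ is a smooth Gaussian random field. Both are drawn once, before the algorithm starts, and all queries are answered exactly.

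\begin{theorem}\label{thm:lower}
Suppose that $C\le\kappa\le N$ and $d\ge C\kappa^2N\log N$. Consider a fresh-noise algorithm that makes at most
\[
\frac{c\,N\kappa^{3/2}}{\log^2N}\ \text{ queries under Gaussian noise},\qquad\text{or}\qquad\frac{c\,N\kappa^{2}}{\log^2N}\ \text{ queries under sign noise}.
\]
Then there is an admissible $f$ on which, with probability at least $0.8$, the output is not $(\epsilon,\sqrt{\Delta/L})$-near-stationary.
\end{theorem}

The proof has three steps. First, averaging over $U$ almost erases $Z$, and every approximately stationary point of $F$ has $a_t\ge4r$ for all $t$. Second, the oracle reveals nothing about $v_{t+1}$ until a center has constant correlation with $v_t$, after the earlier directions are projected out. Third, fresh noise keeps all query points at mutual distance at least $\rho/2$. At such points the gradients of $Z$ are nearly independent and have length $\widetilde\Theta(\rho)$, whereas $v_t$ affects each answer by $O(1)$. Reaching constant correlation therefore takes $\widetilde\Omega(\rho^2)$ queries. The gap $\Delta$ allows $M\approx N/r$ directions, for a total of $\widetilde\Omega(N\kappa^2/r)$ queries. The details are in Appendix~\ref{app:lower}.

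\paragraph{Extension to reused noise:} Suppose that the algorithm may apply the same $U$ at two different centers. The lower bound can then be circumvented by a known method.

\begin{proposition}\label{prop:reuse}
For every symmetric $\cP$ with $\E\norm U^2=\rho^2$, an algorithm that uses each perturbation at no more than two centers finds $W$ with $\E\norm{\nabla F(W)}\le\epsilon$ in $O(N\kappa)$ queries, for all admissible $f$.
\end{proposition}

\begin{proof}
Suppose that $g(W,U)$ is unbiased for $\nabla F(W)$, has variance at most $s^2$ with $s\ge\epsilon$, and is $L$-Lipschitz in $W$. SPIDER \citep{fang2018} finds such a point with $O(L\Delta s\epsilon^{-3}+s^2\epsilon^{-2})$ evaluations of $g$, using each sample at no more than two points. Take $g(W,U)=\nabla f(W+U)$. Its variance is at most $\E\norm{\nabla f(W+U)-\nabla f(W)}^2\le L^2\rho^2$. The cost is $O(N\kappa+\kappa^2)=O(N\kappa)$.
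\end{proof}

Thus the placement of a second gradient evaluation matters. On this function class, evaluating at $W-U$ leaves the worst-case exponent unchanged. Evaluating at $W'+U$, where $W'$ is the previous iterate, improves it.

\section{Discussions and Related Work}\label{sec:related}

The objective \eqref{eq:F} also appears in randomized smoothing \citep{duchi2012}, where it serves as a surrogate for $f$. In our setting the noise level is fixed, and $F$ itself is the target. The upper and lower bounds of \citet{zhang2024} adapt those of \citet{ghadimi2013} and \citet{drori2020}, respectively. \citet{ahn2024} use small perturbations to reduce the Hessian trace along a manifold of minimizers, assuming higher-order smoothness. \citet{park2026} study acceleration and query lower bounds for Gaussian variational inference in terms of the condition number.

For objectives with a Lipschitz Hessian, the rate $\epsilon^{-7/2}$ is attained by SGD with averaging \citep{fang2019} and by a momentum method \citep{cutkosky2020}. Applied to $F$, these results have leading term $N\kappa^{3/2}d^{1/4}$, which exceeds $N\kappa^2$ once $d>\kappa^2$. We borrow from \citet{fang2019} the idea of splitting the dynamics according to the sign of a frozen Hessian. Virtual iterates are a standard device \citep{mania2017}. Our new ingredient is Lemma~\ref{lem:key}. Its proof draws on PAC-Bayes bounds with Gaussian posteriors \citep{catoni2017}, their combination with chaining \citep{audibert2007}, and Maurey's sampling method as used by \citet{rudelson2008}.

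Near-stationarity is the usual guarantee in weakly convex optimization \citep{davis2019}. It is stronger than requiring a small \emph{average} of nearby gradients, which costs $O(\delta^{-1}\epsilon^{-3})$ queries for Lipschitz objectives \citep{cutkosky2023}. See \citet{kornowski2022} for the difference between the two notions. Our lower bound for sign noise shows that allowing $\delta>0$ does not by itself improve the exponent $4$.

\citet{arjevani2023} prove lower bounds of order $\epsilon^{-4}$ and $\epsilon^{-3}$ for stochastic oracles whose noise is designed by an adversary. Here the only randomness in an answer is a visible translation of one fixed function, and Theorem~\ref{thm:upper} shows that this restriction changes the exponent. Our chain of hidden random directions follows \citet{carmon2020}. Gaussian perturbations of the objective have been used to conceal information in other oracle models \citep{xia2026,zhang2026}. The feature specific to our problem is the gate $\Gamma$, which survives smoothing and tests the center at a scale far below the noise radius.

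\section{Conclusion and Limitations}\label{sec:conclusion}

Relative to gradient descent on $f$, fresh noise injection has an optimal worst-case overhead of $\kappa^{3/2}$ for Gaussian noise and $\kappa^2$ for sign noise, up to logarithmic factors. NSO attains both. Reusing perturbations reduces the overhead to $O(\kappa)$.

\paragraph{Limitations:} Theorem~\ref{thm:upper} places the output near an $\epsilon$-stationary point, but it does not compute that point. If the output itself must have gradient norm at most $\epsilon$, the tight bound for sign noise and both separations from reused noise remain valid. For fresh Gaussian noise under that stricter criterion, we only locate the dimension-free complexity between $\widetilde\Omega(N\kappa^{3/2})$ and $O(N\kappa^2)$. Our upper bound also assumes exact gradients of $f$, since mini-batch noise need not be diffuse. Finally, the results concern worst-case optimization cost and do not address the generalization benefits of NSO reported by \citet{zhang2024}.

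\appendix

\section{Omitted Proofs from Section~\ref{sec:approach}}\label{app:upper}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm Y_{L^2}=(\E\norm Y^2)^{1/2}$. In this appendix $L=\rho=1$, so $U\sim\mathcal N(0,I/d)$ and $\norm{\nabla^2F}\le1$.

\subsection{Proof of Lemma~\ref{lem:key}}

Translate so that $W=0$. Let $H=\nabla^2F(0)$ and $B(v)=\nabla^2F(v)-H$. Since $\nabla f$ is Lipschitz, $\nabla^2f$ exists almost everywhere, is symmetric, and has norm at most one. Moreover, $\nabla^2F(v)$ is its mean under $Q_v:=\mathcal N(v,I/d)$.

\paragraph{Step 1: two elementary bounds.} Gaussian integration by parts gives
\[
B(v)=d\,\E\big[(\nabla f(v+U)-\nabla f(U))U^\top\big].
\]
The variables $\sqrt d\,U_1,\dots,\sqrt d\,U_d$ are orthonormal. By Bessel's inequality,
\begin{equation}\label{eq:frob}
\norm{B(v)}_F^2\le d\,\E\norm{\nabla f(v+U)-\nabla f(U)}^2\le d\norm v^2.
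\end{equation}
Next, let $P$ be a fixed orthogonal projection and let $g\sim\mathcal N(0,I)$ be independent of $\zeta$. Then
\begin{equation}\label{eq:proj}
\E\exp\Big(\frac{d\norm{P\zeta}^2}{4s^2}\Big)=\E\exp\Big(\sqrt{\frac d{2s^2}}\,\inner{Pg}\zeta\Big)\le\E\exp\Big(\frac{\norm{Pg}^2}4\Big)=2^{\rank(P)/2}.
\end{equation}

\paragraph{Step 2: sampled eigenspaces.} Put $b=4\sqrt{\log(1/w)}\ge3$, $\lambda_j=b2^{-j}$ and $J=\lceil\log_2(1/w)\rceil$. For each $0\le j\le J$, take $4^j$ auxiliary points $Y_{j,i}$ and define
\[
\widehat B_j=4^{-j}\sum_{i=1}^{4^j}\nabla^2f(Y_{j,i})-H.
\]
Let $E_j$ be the span of the eigenvectors of $\widehat B_j$ whose eigenvalues exceed $2\lambda_j$ in absolute value. For $j\ge1$, let $P_j$ be the projection onto $E_j+E_{j-1}$. These objects are functions of the auxiliary points alone. Note that $E_0=\{0\}$. We write $\E_v$ for the expectation when all the auxiliary points are independent with law $Q_v$.

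Under this law, $\widehat B_j-B(v)$ is a sum of $4^j$ independent centered symmetric matrices $D_i$ with $\norm{D_i}\le a:=2\cdot4^{-j}$. Convexity of the scalar exponential on $[-a,a]$ gives $\E_ve^{uD_i}\preceq\cosh(ua)I\preceq e^{u^2a^2/2}I$. Repeated use of the Golden--Thompson inequality, as in \citet{ahlswede2002}, yields
\[
\E_v\Tr\exp\big(u(\widehat B_j-B(v))\big)\le d\exp(2u^24^{-j}).
\]
Take $u=\pm4^{j-1}\lambda_j$. The expected number of singular values of $\widehat B_j-B(v)$ above $\lambda_j$ is then at most $2de^{-b^2/8}=2dw^2$. By \eqref{eq:frob}, at most $d\norm v^2/\lambda_j^2$ singular values of $B(v)$ exceed $\lambda_j$. Weyl's inequality bounds $\dim E_j$ by the sum of these two counts. Hence
\begin{equation}\label{eq:rank}
\E_v\rank(P_j)\le4^jd\norm v^2+4dw^2.
\end{equation}

\paragraph{Step 3: the PAC-Bayes inequality.} Define
\[
\mathcal M_j(\zeta)=\E_0\exp\Big(\frac{d\norm{P_j\zeta}^2}{4s^2}-\rank(P_j)\Big).
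\]
By \eqref{eq:proj} and Fubini's theorem, $\E_\zeta\mathcal M_j\le1$. The projection $P_j$ depends on at most $2\cdot4^j$ auxiliary points, and $\mathrm{KL}(Q_v\|Q_0)=d\norm v^2/2$. The Donsker--Varadhan inequality therefore gives, for every value of $\zeta$ and every $v$,
\[
\frac d{4s^2}\E_v\norm{P_j\zeta}^2-\E_v\rank(P_j)\le4^jd\norm v^2+\log\mathcal M_j.
\]
Using \eqref{eq:rank}, $\log\mathcal M_j\le\mathcal M_j$ and $1/d\le w^2$, we obtain
\begin{equation}\label{eq:pb}
\big(\E_v\norm{P_j\zeta}^2\big)^{1/2}\le Cs\big(2^j\norm v+w+w\sqrt{\mathcal M_j}\big).
\end{equation}

\paragraph{Step 4: chaining.} Fix $\zeta$, $v$ and a unit vector $e$. Let $z=B(v)e$, and let $z_j$ be the projection of $\widehat B_je$ onto $E_j$. We have $\norm{z_j-\widehat B_je}\le2\lambda_j$ and $\E_v\norm{\widehat B_je-z}^2\le4^{-j}$. Thus $(\E_v\norm{z_j-z}^2)^{1/2}\le3b2^{-j}$. Since $z_0=0$ and $z_j-z_{j-1}$ lies in the range of $P_j$,
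\[
\inner z\zeta\le\sum_{j=1}^J\norm{z_j-z_{j-1}}\,\norm{P_j\zeta}+\norm{z-z_J}\,\norm\zeta.
\]
Apply $\E_v$, the Cauchy--Schwarz inequality and \eqref{eq:pb}. Since $2^{-J}\le w$, this gives
\[
\inner{B(v)e}\zeta\le Cbs\big(J\norm v+wX'\big),\qquad X':=1+\sum_{j=1}^J2^{-j}\sqrt{\mathcal M_j}+\frac{\norm\zeta}s.
\]
The variable $X'$ depends on neither $v$ nor $e$, and $\norm{X'}_{L^2}\le3$. Set $X=X'/3$ and take the supremum over $e$. Because $B(v)$ is symmetric and $bJ\le C\log^{3/2}(1/w)$, this proves \eqref{eq:key}. \qed

\subsection{Descent over One Window}

Both NSO and WP-SGD have the form $W_{t+1}=W_t-\nabla F(W_t)-\xi_t$. Given the past, $\xi_t$ is an average of $k$ independent centered vectors, each of which is a $1$-Lipschitz function of a $\mathcal N(0,I/d)$ vector. By Gaussian concentration, $\xi_t$ is conditionally $k^{-1/2}$-diffuse.

\begin{lemma}\label{lem:window}
Let $m\ge1$ be an integer and let $w=\sqrt{m/k}$. Suppose that $w\in[d^{-1/2},1/2]$ and $m\Lambda w\le c_0:=1/100$, with $\Lambda$ as in Lemma~\ref{lem:key}. From any fixed starting point $W_0$, there are random points $x_1,\dots,x_m$ such that $\E\norm{x_t-W_t}^2\le w^2$ and
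\begin{equation}\label{eq:window}
\frac cm\sum_{t=1}^m(m+1-t)\,\E\norm{\nabla F(x_t)}^2\le F(W_0)-\frac1m\sum_{t=1}^m\E F(W_t)+\frac{C\log(em)}k.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Virtual iterates.} Let $H=\nabla^2F(W_0)$, and let $\Pi$ project onto the span of its eigenvectors with nonnegative eigenvalues. Define
\[
\zeta_t=-\sum_{s<t}(I-H)^{t-1-s}\Pi\xi_s,\qquad\nu_t=(I-\Pi)\xi_t,\qquad x_t=W_t-\zeta_t.
\]
The matrices $(I-H)^j\Pi$ are deterministic contractions. By successive conditioning, $\zeta_t$ is $w$-diffuse for $t\le m$, and $\nu_t$ is $k^{-1/2}$-diffuse. Also $\nu_t^\top H\nu_t\le0$. The $\xi_s$ are martingale differences with covariance at most $I/(kd)$, so
\begin{equation}\label{eq:energy}
\E\,\zeta_t^\top H\zeta_t\le\frac1{kd}\sum_{j\ge0}\Tr\big[H(I-H)^{2j}\Pi\big]\le\frac1k.
\end{equation}
Let $g_s=\nabla F(x_s)$ and $G_s=\norm{g_s}_{L^2}$. From $\zeta_{s+1}=(I-H)\zeta_s-\Pi\xi_s$ we get
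\begin{equation}\label{eq:virtual}
x_{s+1}=x_s-g_s-e_s-\nu_s,\qquad e_s:=\nabla F(x_s+\zeta_s)-\nabla F(x_s)-H\zeta_s.
\end{equation}

\emph{Error bounds.} Fix $1\le t\le m$, and put
\[
S=\sum_{s<t}G_s^2,\qquad D=w+\max_{s\le t}\norm{x_s-W_0}_{L^2}.
\]
For $s\le t$, let $\alpha_s$ be the supremum of $\norm{(\nabla^2F(x)-H)\zeta_s}$ over the segment from $x_s$ to $x_s+\zeta_s$. For $s<t$, let $\beta_s$ be the supremum of $\norm{(\nabla^2F(x)-H)\nu_s}$ over the segment from $x_{s+1}$ to $x_{s+1}+\nu_s$. Then $\norm{e_s}\le\alpha_s$. Lemma~\ref{lem:key} applies to these random segments because it is uniform in $v$. It gives
\begin{equation}\label{eq:alphabeta}
\norm{\alpha_s}_{L^2}\le2\Lambda wD\le\frac{2c_0D}m,\qquad\norm{\beta_s}_{L^2}\le\frac{2\Lambda D}{\sqrt k}.
\end{equation}
The partial sums of the $\nu_s$ have $L^2$ norm at most $w$. Summing \eqref{eq:virtual} therefore gives $D\le2w+\sqrt{mS}+2c_0D$. Hence $D\le4w+2\sqrt{mS}$, and
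\begin{equation}\label{eq:D}
D^2/m\le8S+32/k.
\end{equation}
Using \eqref{eq:alphabeta}, $w^2=m/k$ and $w\le D$, each of the three quantities
\begin{equation}\label{eq:three}
\sum_{s<t}\E\norm{e_s}^2,\qquad\sum_{s<t}\E\big[\norm{\nu_s}\beta_s\big],\qquad\E\big[\norm{\zeta_t}\alpha_t\big]
\end{equation}
is at most $2c_0D^2/m$.

\emph{Descent.} Let $x_s'=x_s-g_s-e_s$, which is determined before $\xi_s$ is drawn. Smoothness, Taylor's theorem and $\nu_s^\top H\nu_s\le0$ give
\begin{align*}
F(x_s')&\le F(x_s)-\tfrac12\norm{g_s}^2+\tfrac12\norm{e_s}^2,\\
F(x_{s+1})&\le F(x_s')-\inner{\nabla F(x_s')}{\nu_s}+\tfrac12\norm{\nu_s}\beta_s,\\
F(W_t)&\le F(x_t)+\inner{g_t}{\zeta_t}+\tfrac12\zeta_t^\top H\zeta_t+\tfrac12\norm{\zeta_t}\alpha_t.
\end{align*}
The inner product in the second line has mean zero. We sum the first two lines over $s<t$, add the third, and use \eqref{eq:energy}, \eqref{eq:D} and \eqref{eq:three}:
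\[
\E F(W_t)-F(W_0)\le-\frac S2+wG_t+\frac1{2k}+\frac{3c_0D^2}m\le-\frac S4+wG_t+\frac2k.
\]
By \eqref{eq:virtual} and smoothness, $G_t\le2G_{t-1}+2c_0D/m+k^{-1/2}$. Thus $G_t^2\le C(S+1/k)$. For an absolute constant $c'>0$, it follows that
\[
\E F(W_t)-F(W_0)\le-2c'\sum_{s=1}^tG_s^2+wG_t+\frac Ck.
\]
Now average over $t=1,\dots,m$, and use
\[
wG_t\le c'(m+1-t)G_t^2+\frac{w^2}{4c'(m+1-t)}.
\]
Since $w^2/m=1/k$, we obtain \eqref{eq:window}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

In the original units, define
\[
\mathcal E(W)=\min_x\Big\{\norm{\nabla F(x)}^2+\frac{L\epsilon}\rho\norm{x-W}^2\Big\}.
\]
If $\mathcal E(W)\le\epsilon^2$, then $W$ is $(\epsilon,\sqrt{\epsilon\rho/L})$-near-stationary. By Markov's inequality, it suffices to prove that $\E\,\mathcal E(W_t)\le\epsilon^2/10$.

We may assume that $d\ge k$. Indeed, consider the function $f(W^1)+\dots+f(W^k)$ on $\R^{kd}$, with the same $\sigma$ and $L$, and with parameters $(\sqrt k\rho,\,k\Delta,\,\sqrt k\epsilon)$. The quantities $N$, $\kappa$ and $L\epsilon/\rho$ are unchanged. The algorithm runs $k$ independent copies of the original iteration, and $\mathcal E$ is the sum of its values on the copies. The desired inequality for the sum therefore implies the one for $f$.

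Rescale so that $L=\rho=1$. Then $\epsilon=1/\kappa$ and $\Delta=N\epsilon^2\ge\epsilon$. Set $m=\lceil\sqrt{\kappa/\log\kappa}\,\rceil$ and $w^2=m/k\ge1/d$. Our choice of $k$ gives
\[
w^2\le\frac2{C_1\kappa\log^2\kappa},\qquad m^2w^2\le\frac8{C_1\log^3\kappa},\qquad mk\ge C_1\kappa^2\log\kappa.
\]
Also $\log(1/w)\le\log k\le C\log C_1\cdot\log\kappa$. Hence $(m\Lambda w)^2\le C\log^3(C_1)/C_1$. For large $C_1$, the hypotheses of Lemma~\ref{lem:window} hold, and also $w^2\le\Delta$ and $T\ge2m$.

Let $\bar F_i=\E F(W_i)-\inf F\ge0$. Smoothness gives $\bar F_{i+1}\le\bar F_i+1/(2k)$, so $\bar F_i\le2\Delta$ for $i\le m$. Apply Lemma~\ref{lem:window} conditionally on $W_i$. Using its points $x_t$ in the definition of $\mathcal E$, we get
\[
\frac cm\sum_{t=1}^m(m+1-t)\,\E\,\mathcal E(W_{i+t})\le\frac1m\sum_{t=1}^m(\bar F_i-\bar F_{i+t})+\frac{C\log(em)}k+Cm\epsilon w^2.
\]
Sum over $0\le i<T$, continuing the iteration past step $T$ for the sake of the analysis. The first term on the right telescopes to at most $2m\Delta$. On the left, every index between $m$ and $T$ receives total weight at least $cm/2$. Therefore, for a uniformly random integer $t\in[T/2,T]$,
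\[
\E\,\mathcal E(W_t)\le C\Big(\frac\Delta T+\frac{\log(em)}{mk}+\epsilon w^2\Big)\le\frac{C\epsilon^2}{C_1}.
\]
This is at most $\epsilon^2/10$ when $C_1$ is large enough. \qed

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

We work in the units of Section~\ref{sec:lower} and rescale at the end. For any function $g$, let $\bar g(W)=\E g(W+U)$. Let $h_t$ be the function \eqref{eq:h} built from $v_1,\dots,v_t$ only, so that $h_M=h$ and $h_0=\norm x^2/(2r)$. Let $P_t$ project onto the span of $v_1,\dots,v_t$, and put $P_t^\perp=I-P_t$.

\subsection{Properties of the Construction}

The support of $\gamma_t$ is contained in
\begin{equation}\label{eq:support}
\{x:\ a_t\le2r,\ \text{ and }a_s\ge3r\text{ for all }s<t\}.
\end{equation}
These closed sets are pairwise disjoint. Also, $\gamma_t=1$ whenever $a_t\le r$ and $a_s\ge4r$ for all $s<t$.

\begin{lemma}\label{lem:regular}
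There are absolute constants $A_1,C_2,C\ge1$ such that the following hold for all $r\ge2$, $A_2\ge1$ and $R\ge\sqrt M$.
\begin{enumerate}
\item[(a)] $\norm{\nabla\gamma_t}\le C/r$ and $\norm{\nabla(\Gamma\Psi)}\le A_1-1$. The maps $y$, $\nabla\Phi$, $\nabla\Psi$ and $\nabla h$ are $C$-Lipschitz.
\item[(b)] $h-h_0$ is $C_2\sqrt M$-Lipschitz, and each $h_t-h_{t-1}$ is $C$-Lipschitz.
\item[(c)] $\norm{y(x)}\le\norm{x-r\nabla\Phi(x)}$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two derivatives of $\chi$ are bounded independently of the dimension. The same is true of any map that applies a fixed scalar function with bounded first and second derivatives to each coordinate. This gives the bounds on $\gamma_t$, and shows that $y$ and its Jacobian are Lipschitz. We have $|\psi|\le12$, and the supports \eqref{eq:support} are disjoint. Hence $\Psi$ and its first two derivatives are bounded.

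Outside $\cK$, the gradient of $\dist(z,\cK)$ is $(z-\mathrm{proj}_\cK z)/\dist(z,\cK)$. The numerator is $1$-Lipschitz by convexity of $\cK$, so this gradient is locally $C$-Lipschitz where the distance is at least $1/2$. Thus $\Gamma$ and $\nabla\Gamma$ are bounded and Lipschitz.

Next, $|\Phi(x)|\le6\sqrt M\norm x$, $\norm{\nabla\Phi}\le6\sqrt M$ and $\norm{\nabla^2\Phi}\le C$. The cutoff $\chi(x/R)$ vanishes for $\norm x\ge2R$, and its $j$-th derivative is $O(R^{-j})$. The product rule now gives (a) and the first claim of (b). The difference $h_{t-1}-h_t$ is $\chi(x/R)$ times the sum of $\phi(a_t)$ and two bounded Lipschitz functions. Since $|\phi(a_t)|\le6\norm x$, the second claim of (b) follows.

For (c), the two vectors have the same component orthogonal to the frame. Along $v_t$, the component of $y$ vanishes if $a_t\ge1$. If $a_t<1$, it has absolute value at most $|a_t|\le|a_t-r\phi'(a_t)|$, because $\phi'\ge0$ and $\phi'=0$ on $[-1,1]$.
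\end{proof}

We now fix the parameters. Let $M\ge2$ be even, and set
\[
R=(2C_2+6)\rho\sqrt M,\qquad q=\log(\rho M),\qquad A_2=A_1^2+A_1r_0+3,\qquad A_3=3A_2+6.
\]
We take $r_0$ to be a sufficiently large absolute constant. We then require $\rho$ to exceed a further absolute constant, so that in particular $r_0\le r\le\rho$. Finally, we require $d\ge C\rho^2Mq$ for a sufficiently large $C$. An event is called \emph{rare} if its probability is at most $(\rho M)^{-10}$.

\begin{lemma}\label{lem:conc}
Fix the frame, a vector $z$, and a small absolute constant $c_1\in(0,1]$. Each of the following fails only on a rare event:
\begin{enumerate}
\item[(a)] $\norm{P_MU}\le c_1$, $\norm U\le2\rho$, and $\norm{z+U}\ge\rho/2$.
\item[(b)] If $\norm z\le A_1r$, then $\dist(z+U,\cK)\le A_2-2$.
\item[(c)] If $\norm z\ge A_3r$, then $\dist(z+U,\cK)\ge2A_2+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonnegative convex $1$-Lipschitz function $g$, Gaussian concentration and Talagrand's inequality \citep{vershynin2018} give, for both noise distributions,
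\[
\Pr\big[\,|g(U)-\norm{g(U)}_{L^2}|>u\,\big]\le Ce^{-cu^2/\sigma^2}.
\]
Here $\sigma^2\le1/(CMq)$, so deviations of any fixed constant size are rare. Part (a) follows from $\E\norm{P_MU}^2=M\sigma^2$ and $\E\norm{z+U}^2=\norm z^2+\rho^2$.

For Gaussian noise, $\norm{z+U}$ is within $1$ of $\sqrt{\rho^2+\norm z^2}$ outside a rare event. For $A,\rho\ge1$,
\[
\rho+A-1\le\sqrt{\rho^2+A^2\rho}\le\rho+A^2/2.
\]
This proves (b) and (c). For sign noise, $U\in\cK$, so $\dist(z+U,\cK)\le\norm z$, which gives (b). Whenever $U_i$ and $z_i$ have the same sign, coordinate $i$ contributes $z_i^2$ to the squared distance. Hence $\E\dist(z+U,\cK)^2\ge\norm z^2/2$, and concentration gives (c).
\end{proof}

\begin{lemma}\label{lem:nostat}
Let $\mathcal S=\{W:\norm W\le R/2\text{ and }a_t(W)\ge4r\text{ for all }t\}$. If $W\notin\mathcal S$, then $\norm{\nabla\bar h(W)}\ge3/4$.
\end{lemma}

\begin{proof}
If $\norm W>R/2$, Lemma~\ref{lem:regular}(b) gives $\norm{\nabla\bar h(W)}\ge\norm W/r-C_2\sqrt M\ge3$. Assume now that $\norm W\le R/2$. Outside a rare event, the cutoff equals $1$ near $W+U$, and $\norm{P_MU}\le c_1$. The function $\Phi$ depends only on $P_Mx$. Rare events change the expectation of $\nabla(h-h_0)$ by at most $C\sqrt M(\rho M)^{-10}$. For small $c_1$, we conclude that
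\[
\Big\lVert\nabla\bar h(W)-\Big(\frac Wr-\nabla\Phi(W)-\E\nabla(\Gamma\Psi)(W+U)\Big)\Big\rVert\le\frac18.
\]
If $\norm{W/r-\nabla\Phi(W)}\ge A_1$, the claim follows from Lemma~\ref{lem:regular}(a).

Otherwise, Lemma~\ref{lem:regular}(c) gives $\norm{y(W)}\le A_1r$. Outside a rare event, $\norm{y(W+U)-y(W)-U}\le Cc_1\le1$. By Lemma~\ref{lem:conc}(b), $\Gamma=1$ near $W+U$ outside one more rare event. Since $\Psi$ also depends only on $P_Mx$, the vector $\nabla\bar h(W)$ is within $1/4$ of
\[
V:=W/r-\nabla\Phi(W)-\nabla\Psi(W).
\]
Let $t$ be the first index with $a_t=a_t(W)<4r$. We show that $\inner V{v_t}\le-1$.

\emph{Case 1: $a_t<r$.} The function $\gamma_t$ attains its maximum value $1$ at $W$, and every other $\gamma_s$ vanishes near $W$. Thus $\inner V{v_t}=a_t/r-\phi'(a_t)-\psi'(a_t)=a_t/r-6\le-5$.

\emph{Case 2: $r\le a_t<4r$.} Now $\phi'(a_t)=6$ and $\psi'(a_t)=0$. At most one $\nabla\gamma_s(W)$ is nonzero. Thus $\inner V{v_t}\le4-6+12C/r\le-1$, provided that $r_0$ is large.
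\end{proof}

\subsection{The Random Field}

Set $\ell=\rho/(20\sqrt q)$ and $\tau=\ell/\sqrt q=\rho/(20q)$. Let $Z_0$ be a smooth centered Gaussian field, independent of the frame, and let $Z$ be its truncation:
\[
\E\,Z_0(x)Z_0(x')=\frac{\tau^2\ell^2}d\exp\Big(-\frac{\norm{x-x'}^2}{2\ell^2}\Big),\qquad Z(x)=\chi\Big(\frac x{2R}\Big)Z_0(x).
\]
Put $\mathsf J(x)=(Z_0(x)/\ell,\nabla Z_0(x))$. Differentiating the covariance, with $u=(x-x')/\ell$, gives
\begin{equation}\label{eq:jetcov}
\E\,\mathsf J(x)\mathsf J(x')^\top=\frac{\tau^2}d\,e^{-\norm u^2/2}\begin{pmatrix}1&u^\top\\-u&I-uu^\top\end{pmatrix}.
\end{equation}
For $x=x'$, this matrix is $(\tau^2/d)I$. If $\norm{x-x'}\ge\rho/2$, then $\norm u^2\ge100q$, and
\begin{equation}\label{eq:far}
\big\lVert\E\,\mathsf J(x)\mathsf J(x')^\top\big\rVert\le\frac{\tau^2}d(\rho M)^{-10}.
\end{equation}

\begin{lemma}\label{lem:field}
With probability at least $0.9$, we have $\sup_x\norm{\nabla^2Z(x)}\le C$ and $\sup_W\norm{\nabla\bar Z(W)}\le1/4$. The constant $C$ does not depend on $r_0$.
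\end{lemma}

\begin{proof}
We use the following consequence of Dudley's inequality \citep{vershynin2018}. Suppose that a centered Gaussian process has standard deviation at most $\varsigma$ at every index. Suppose also that, for some $Q\ge3$ and every $u\in(0,1]$, its index set has a $u\varsigma$-net of size at most $(Q/u)^{2d}$ in the $L^2$ metric. Then the expected supremum of its absolute value is at most $C\varsigma\sqrt{d\log Q}$.

For $j\le3$, every $j$-th derivative of $Z$ along unit vectors has standard deviation at most $C\tau\ell^{1-j}/\sqrt d$. This follows by differentiating the covariance and using $R\ge\ell$. Consider the process $e^\top\nabla^2Z(x)e$, indexed by $\norm x\le4R$ and $\norm e=1$. We may take $\varsigma=C\tau/(\ell\sqrt d)$ and $Q=CR/\ell$. Since $\log Q\le Cq$, we get $\E\sup\norm{\nabla^2Z}\le C\tau\sqrt q/\ell=C$.

Next, let $U,U'$ be independent samples from $\cP$. Then
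\[
\mathrm{Var}\big(\partial_e\bar Z(W)\big)=\E_{U,U'}\,\mathrm{Cov}\big(\partial_eZ(W+U),\,\partial_eZ(W+U')\big).
\]
The variable $\partial_eZ(x)$ is the inner product of $\mathsf J(x)$ with a deterministic vector of norm at most $C$. By Lemma~\ref{lem:conc}(a), the event $\norm{U-U'}<\rho/2$ is rare. By \eqref{eq:far}, the variance is therefore at most $\varsigma^2:=C\tau^2(\rho M)^{-10}/d$. On $\norm W\le5R$ we may take $Q=C(\rho M)^5R/\ell$, and again $\log Q\le Cq$. Hence
\[
\E\sup_{\norm W\le5R}\norm{\nabla\bar Z(W)}\le C\ell(\rho M)^{-5}.
\]
Finally, $Z$ vanishes outside the ball of radius $4R$, so $\sup\norm{\nabla Z}\le4R\sup\norm{\nabla^2Z}$. For $\norm W>5R$, this gives
\[
\norm{\nabla\bar Z(W)}\le4R\,\sup\norm{\nabla^2Z}\,\Pr[\norm U>R]\le4R(\rho M)^{-10}\sup\norm{\nabla^2Z}.
\]
For large $\rho$, Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

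Let the frame be uniformly random. Put $n=1+\lfloor c_2\tau^2\rfloor\le\rho^2$, where $c_2$ is a small absolute constant. Consider a fresh-noise algorithm with $nM/2$ queries, padding it with extra queries if necessary. Divide the queries into $M/2$ consecutive blocks of length $n$.

In the \emph{simulated run}, queries in block $t$ are answered using $h_t+Z$ in place of $h+Z$. If a new query point $W\pm U$ is at distance less than $\rho/2$ from its partner or from an earlier query point, we abort the simulated run before answering. We do not condition on the event of Lemma~\ref{lem:field}, so $Z_0$ remains Gaussian.

\begin{lemma}\label{lem:info}
Let $c_3=2/\sqrt{4+A_3^2}$. For each $t\le M/2$, the following event is rare: some center $W$ chosen in block $t$ of the simulated run satisfies
\begin{equation}\label{eq:corr}
\inner{v_t}W\ge c_3\norm{P_{t-1}^\perp W}>0.
\end{equation}
\end{lemma}

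\begin{proof}
Condition on $v_1,\dots,v_{t-1}$, on the algorithm's seed, and on all the perturbations. Then $v_t$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, and it is independent of $Z_0$.

At a query point $x$ in block $s$, define the observation $\mathsf J(x)+(0,\nabla h_s(x))$. This observation determines the answer. For $\norm x\le2R$, the answer is its second component. For $\norm x>2R$, we have $\nabla h_s(x)=x/r$, so the observation reveals $\mathsf J(x)$. Let $\mathbb P_v$ be the law of the observations through query $n-1$ of block $t$, given $v_t=v$. Let $\mathbb P_0$ be their law when block $t$ uses $h_{t-1}$ in place of $h_t$. These observations determine all the centers in block $t$, and $\mathbb P_0$ does not depend on $v$.

For a sequence of answered query points, let $K$ be the block covariance matrix of their vectors $\mathsf J(x)$, treating the points as fixed. There are at most $nM\le\rho^2M$ points, and they are $\rho/2$-separated. By \eqref{eq:jetcov}, \eqref{eq:far} and block diagonal dominance, $K\succeq\frac{\tau^2}{2d}I$. Let $\mu$ list the shifts $(0,\nabla h_t(x)-\nabla h_{t-1}(x))$ at the points of block $t$, with zeros at all earlier points. By Lemma~\ref{lem:regular}(b), along every possible sequence,
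\[
\mu^\top K^{-1}\mu\le\frac{C(n-1)d}{\tau^2}\le Cc_2d=:I_0.
\]

Each query point is a function of earlier observations. By induction, the conditional law of the next observation is therefore given by Gaussian conditioning at fixed points. Write $K=\mathsf L\mathsf L^\top$ with $\mathsf L$ lower triangular. Subtract from the observations the known terms used under $\mathbb P_0$, and multiply by $\mathsf L^{-1}$. Given the past, each resulting coordinate $\omega_i$ has law $\mathcal N(0,1)$ under $\mathbb P_0$ and law $\mathcal N(b_i,1)$ under $\mathbb P_v$. Here $b=\mathsf L^{-1}\mu$ is predictable, and $\norm b^2\le I_0$. After an abort, we pad $\omega$ with independent standard normals and $b$ with zeros. It follows that
\[
\E_0\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2=\E_0\exp\big(2\inner b\omega-\norm b^2\big)\le e^{I_0}\,\E_0\exp\big(2\inner b\omega-2\norm b^2\big)=e^{I_0}.
\]

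Let $\mathcal A_v$ be the event that some center in block $t$ satisfies \eqref{eq:corr} with $v_t=v$. The spherical cap bound gives $\E_v\mathbb P_0(\mathcal A_v)\le ne^{-c_3^2d/4}$, where $\E_v$ now denotes the average over $v$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E_v\mathbb P_v(\mathcal A_v)\le e^{I_0/2}\sqrt n\,e^{-c_3^2d/8}\le\sqrt n\,e^{-c_3^2d/16}
\]
for small enough $c_2$. By our assumption on $d$, this is at most $(\rho M)^{-10}$.
\end{proof}

\paragraph{Comparing the two runs.} We exclude the following events in the simulated run:
\begin{enumerate}
\item[(i)] The run is aborted, or the event of Lemma~\ref{lem:info} occurs in some block.
\item[(ii)] For some query with center $W$ in a block $t$, either $\norm{P_MU}>1$, or Lemma~\ref{lem:conc}(c) fails with $z=P_t^\perp W$ for $U$ or for $-U$.
\item[(iii)] Some query point $x$ in a block $t$ has $\norm x\le2R$ and $|a_s(x)|\ge1/2$ for some $s>t$. For this event, we count the output as a point of block $M/2$.
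\end{enumerate}
Each $U$ is independent of the frame, its center and the earlier query points. Lemma~\ref{lem:conc} thus covers aborts and the events in (ii). For (iii), the simulated run through block $t$ does not use $v_s$ for $s>t$. Given that run and $v_1,\dots,v_t$, the vector $v_s$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For one $x$ and one $s$, the probability is at most $2e^{-d/(64R^2)}$, so the event is rare. In total we have excluded $O((nM)^2)$ rare events. Their union has probability at most $0.1$.

Outside these events, we claim that $h=h_t$ near every query point $x=W\pm U$ of block $t$. This is clear if $\norm x>2R$. Otherwise, $|a_s(x)|<1/2$ for all $s>t$. Near $x$, the directions $v_s$ with $s>t$ then contribute nothing to $\Phi$ or $y$. By \eqref{eq:support}, $\gamma_s$ vanishes near $x$ for $s>t+1$. The only possible difference between $h$ and $h_t$ is thus the term containing $\Gamma\gamma_{t+1}$.

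If $x$ is outside the support of $\gamma_{t+1}$, this term vanishes near $x$. If $x$ is in the support, then $a_s(x)\ge3r$ for all $s\le t$. Hence $a_t(W)\ge2r$, and $y(x)=P_t^\perp x$ is within distance $1$ of $P_t^\perp W\pm U$. Since \eqref{eq:corr} fails and
\[
\norm{P_{t-1}^\perp W}^2=a_t(W)^2+\norm{P_t^\perp W}^2,
\]
we must have $\norm{P_t^\perp W}\ge A_3r$. Since (ii) is excluded, $\dist(y(x),\cK)\ge2A_2+1$. Thus $\Gamma=0$ near $x$, which proves the claim.

By induction over the queries, the true run on $h+Z$ coincides with the simulated run. Let $\widehat W$ be the output. If $\norm{\widehat W}\le2R$, then $|a_s(\widehat W)|<1/2$ for all $s>M/2$, and so $\dist(\widehat W,\mathcal S)\ge3r\sqrt{M/2}$. If $\norm{\widehat W}>2R$, this distance is at least $R$. In both cases,
\begin{equation}\label{eq:dist}
\dist(\widehat W,\mathcal S)>2r\sqrt M.
\end{equation}

\paragraph{Choosing one function.} With probability at least $0.8$, both \eqref{eq:dist} and the event of Lemma~\ref{lem:field} hold. Hence there is a fixed $f_0=h+Z$ that satisfies the bounds of Lemma~\ref{lem:field} and for which \eqref{eq:dist} holds with probability at least $0.8$ over the run. By Lemmas~\ref{lem:regular} and~\ref{lem:nostat}, $\nabla f_0$ is $C_3$-Lipschitz, and $\norm{\nabla\bar f_0}\ge1/2$ outside $\mathcal S$. Moreover,
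\[
\bar f_0(0)-\bar f_0(W)\le\Big(C_2\sqrt M+\frac14\Big)\norm W-\frac{\norm W^2}{2r}\le C_4rM.
\]
The absolute constants $C_3,C_4\ge1$ do not depend on $r_0$, so we may assume that $r_0\ge C_4$.

\paragraph{Rescaling.} Return to the original units, and set
\[
\lambda=\frac{4C_3\epsilon}L,\qquad f(W)=4\epsilon\lambda\,f_0(W/\lambda).
\]
A fresh-noise algorithm for $f$ is a fresh-noise algorithm for $f_0$ with noise radius $\kappa/(4C_3)$. We use this radius as $\rho$ in the construction. Let $M$ be the largest even integer not exceeding
\[
M_*:=\frac\Delta{4C_4\epsilon\lambda r}=\frac N{16C_3C_4r}.
\]
Since $N\ge\kappa\ge C$ and $r\le\sqrt\kappa$, we have $M\ge\max\{2,M_*/2\}$. Also $M\le N$ and $q\le2\log N$, so the hypothesis on $d$ in the theorem implies the one used above.

The gradient of $f$ is $L$-Lipschitz, and the gap of $F$ is at most $4\epsilon\lambda C_4rM\le\Delta$. Thus $f$ is admissible. Outside $\lambda\mathcal S$, we have $\norm{\nabla F}\ge2\epsilon$. By \eqref{eq:dist}, with probability at least $0.8$, the squared distance from the output to $\lambda\mathcal S$ exceeds
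\[
4r^2M\lambda^2\ge\frac{2C_3r}{C_4}\cdot\frac\Delta L\ge\frac\Delta L.
\]
This holds for every algorithm with at most $nM/2$ queries, and
\[
\frac{nM}2\ge\frac{c_2\tau^2M}2\ge\frac{c\,N\kappa^2}{r\log^2N}.
\]
By \eqref{eq:body}, $r\le\sqrt\kappa$ for Gaussian noise and $r=r_0$ for sign noise. These give the two bounds in Theorem~\ref{thm:lower}. \qed

\end{document}
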